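# A Dehn-Type Invariant for the Cluster Effect in Branch and Bound without Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the growth of the box list in the interval method of Jansson and Knüppel can be stopped by writing the objective function differently. Formulas may contain arbitrary real constants, arithmetic operations, square roots, exp, log, sin, cos and arctan, each applied only where it is analytic. Bounds are natural interval extensions in exact arithmetic. To a function of $n$ variables and a point we attach $n$ invariants, which can be read off from any one formula. Suppose that the global minimum points are interior and nondegenerate. Then some formula keeps the list bounded if and only if the invariants vanish at all these points. If $k\ge1$ is the largest number of nonzero invariants at such a point, the best formula and the best subdivision need $\Theta(\varepsilon^{-k/2})$ boxes to certify the minimum within $\varepsilon$. For the two Hartman test functions we prove, without assuming nondegeneracy, that the list grows exponentially with the number of iterations for every formula. The obstruction disappears if $(e^t-1)/t$ and $(\sin t)/t$ are admitted as standard functions.

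**Mathematics Subject Classifications.** 65G30, 90C26, 12H05.

**Key words:** Global optimization, interval arithmetic, cluster effect, Ax's theorem.

## 1. Introduction

Let $X\subset\mathbb R^n$ be a box with nonempty interior. We study the problem

$$\operatorname{Min}\{f(x)\mid x\in X\},\tag{1}$$

with minimum value $f^*$ and set of minimum points $X^*$. Jansson and Knüppel [9] solve it without derivatives, by combining bisection, local descent and interval lower bounds. In most of their experiments the bounds come from evaluating a formula for $f$ in interval arithmetic.

Their tables show two kinds of behaviour. For the Branin and Goldstein–Price functions the lists never hold more than ten boxes. For the three-dimensional Hartman function they reach 107, 867 and 7902 boxes in successive iterations. Of the seven Dixon–Szegö problems, the two Hartman problems take the method longest.

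Interval bounds depend on the formula. For instance, with $t=2x_1-3x_2$ the second factor of the Goldstein–Price function is

$$30+t^2(18-16t+3t^2)=3+(t-3)^2(3t^2+2t+3).$$

At the minimum point $t=3$, the left side overestimates to first order in the box width and the right side only to second order. Could the Hartman function be repaired in the same way? More generally, when is a growing list a property of the function itself?

The accumulation of boxes near a minimum point is called the cluster effect. It was analysed by Du and Kearfott [6], and later by Neumaier [13], Wechsung, Schaber and Barton [15], and Kannan and Barton [11]. These papers estimate the cluster for a given bounding scheme. Centered forms have quadratic order [1, 3], but they change the expression with the box.

Less is known about all formulas for one function. The closest result known to us is Hertling's theorem [7] that formulas evaluated with the four basic interval operations cannot in general exceed quadratic order. It does not decide our question, since quadratic order already keeps the list bounded at nondegenerate minima. Michalak and Kreinovich [12] show that, unless P = NP, feasible enclosure methods must depend on the formula. Demmel, Dumitriu and Holtz [5] study all ways of evaluating a polynomial in rounded arithmetic.

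We answer the question for functions given by elementary formulas whose operations are analytic throughout $X$, assuming interior, nondegenerate minimum points. We also determine the best exponent over all formulas and all subdivisions. Arbitrary real constants are allowed, so the negative results hold even for someone who knows $X^*$ and $f^*$ exactly.

The idea is to differentiate a formula by altered rules, inserting an additive map at each transcendental function. The result turns out to be independent of the formula. The use of discontinuous additive maps as obstructions is Dehn's [4]. Our proof of independence rests on Ax's theorem [2] and follows the pattern of Risch's structure theorem [14]. Jones, Kirby, Le Gal and Servi [10] used Ax's theorem in a related way, to show that the germ of $(e^t-1)/t$ at $0$ cannot be obtained from exp by nonsingular constructions.

Section 2 defines the invariant. Section 3 proves that it determines the convergence behaviour; the main result is Theorem 4. Section 4 treats test problems from [9], and Section 5 concludes.

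## 2. The Invariant

A *formula* is a finite expression built from $x_1,\dots,x_n$ and real constants by the operations

$$u+v,\quad uv,\quad 1/u,\quad u^p\ (p\in\mathbb N),\quad \sqrt u,\quad \exp u,\quad \log u,\quad \sin u,\quad \cos u,\quad \arctan u.$$

We require that, at every point of $X$, arguments of reciprocals are nonzero and arguments of roots and logarithms are positive. The functions on $X$ given by formulas form an algebra $\mathcal E$. Throughout, $f\in\mathcal E$.

The *natural interval extension* $F(Y)=[\underline F(Y),\overline F(Y)]$ of a formula $\varphi$ replaces each operation by its exact range. If an intermediate interval leaves the domain of the next operation, we put $F(Y)=\mathbb R$. Then $Y\subseteq Z$ implies $F(Y)\subseteq F(Z)$.

The *width coefficients* $\lambda_j(\varphi,x)$ are defined recursively. They are $0$ for constants, $\lambda_j(x_l)=\delta_{jl}$, and

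$$\begin{aligned}
\lambda_j(u+v)&=\lambda_j(u)+\lambda_j(v),\\
\lambda_j(uv)&=|v|\,\lambda_j(u)+|u|\,\lambda_j(v),\\
\lambda_j(g(u))&=|g'(u)|\,\lambda_j(u)
\end{aligned}\tag{2}$$

for every unary operation $g$. They are nonnegative Lipschitz functions on $X$. Put

$$J(\varphi,a):=\{j\mid\lambda_j(\varphi,a)\ne0\},\qquad \kappa(\varphi):=\max_{a\in X^*}|J(\varphi,a)|.$$

A *twist* $(V,A,B)$ is a real vector space $V$ with two additive bijections $A,B:V\to V$. These maps are $\mathbb Q$-linear but need not be $\mathbb R$-linear. The following procedure assigns a vector $D\varphi\in V$ to a formula.

**procedure** TWISTED DERIVATIVE;

Given $\varphi$, a point $a\in X$, a twist, and $\xi_1,\dots,\xi_n\in V$, treat the subformulas from the inside outwards, with $u_0:=u(a)$ and $v_0:=v(a)$:

$$\begin{aligned}
&Dc:=0,\qquad Dx_j:=\xi_j,\\
&D(u+v):=Du+Dv,\qquad D(uv):=v_0Du+u_0Dv,\\
&Dg(u):=g'(u_0)Du\quad\text{for reciprocals, powers and roots},\\
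&D\exp u:=e^{u_0}A(Du),\qquad D\log u:=A^{-1}(Du/u_0),\\
&D\sin u:=\cos u_0\,B(Du),\qquad D\cos u:=-\sin u_0\,B(Du),\\
&D\arctan u:=B^{-1}\big(Du/(1+u_0^2)\big).
\end{aligned}\tag{3}$$

For $A=B=\mathrm{id}$ the result is $\sum_j\partial_j\varphi(a)\,\xi_j$.

One twist contains the information of all others. Fix a basis $\mathcal B$ of $\mathbb R$ over $\mathbb Q$ with $1\in\mathcal B$. A *word* is a sequence $g_1b_1\cdots g_sb_s$ of letters $g_l\in\{\sigma^{\pm1},\tau^{\pm1}\}$ and numbers $b_l\in\mathcal B$ that contains no segment $g\,1\,g^{-1}$. The empty word is denoted by $\eta$. Let $V_0$ be the real vector space with the words as basis. The vectors $b\cdot\omega$, with $b\in\mathcal B$ and $\omega$ a word, form a $\mathbb Q$-basis of $V_0$. For a letter $g$ define

$$T_g(b\cdot\omega):=\begin{cases}b'\cdot\omega'&\text{if } b=1\text{ and }\omega=g^{-1}b'\omega',\\ 1\cdot(g\,b\,\omega)&\text{otherwise.}\end{cases}$$

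The maps $T_g$ and $T_{g^{-1}}$ are mutually inverse permutations of this basis. Extending $A_0:=T_\sigma$ and $B_0:=T_\tau$ $\mathbb Q$-linearly gives a twist.

We define the *$j$-th invariant* $\Delta_j\varphi(a)\in V_0$ as the value of $D\varphi$ in this twist for $\xi_j=\eta$ and $\xi_l=0$, $l\ne j$.

Now take any twist and any $\xi_1,\dots,\xi_n$. Define $\mathbb R$-linear maps $\pi_j:V_0\to V$ by

$$\pi_j(\eta):=\xi_j,\qquad \pi_j(g\,b\,\omega):=G(b\,\pi_j(\omega)),$$

where $G=A^{\pm1}$ for $g=\sigma^{\pm1}$ and $G=B^{\pm1}$ for $g=\tau^{\pm1}$. Both cases in the definition of $T_g$ give $\pi_jT_g=G\pi_j$. Induction on the formula, using the additivity of $A$ and $B$, yields

$$D\varphi=\sum_{j=1}^n\pi_j\big(\Delta_j\varphi(a)\big).\tag{4}$$

REMARKS.

1. A given formula involves only finitely many words and elements of $\mathcal B$. Whether its invariants vanish depends on the rational linear relations among finitely many real numbers.

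2. By (4), $\Delta_j\varphi(a)\neq0$ holds exactly when some twist, with $\xi_l=0$ for $l\ne j$, gives $D\varphi\ne0$. This condition is independent of $\mathcal B$.

## 3. Convergence

We run MINIMIZATION from [9] in exact arithmetic, with fixed $n_{\rm d}$, bisection into equal halves, and no stopping test. The descent method is assumed to return a point of $X$ that is no worse than its starting point. Let $S_\nu$ be the list after iteration $\nu$ and put $h:=2^{-n_{\rm d}\nu}$. The boxes in $S_\nu$ belong to the grid of width $h\,w(X)$, where $w(X)$ is the vector of edge lengths of $X$.

We use two properties of the algorithm. Here $\overline F^*\ge f^*$ is its current upper bound, which never increases.

* **(a)** A box is discarded only if $\underline F(Y)>\overline F^*$. It enters $S_\nu$ only if $\underline F(Y)\le\overline F^*$.
* **(b)** If SUBDIVISION returns a nonempty list for a box $Z$, then afterwards $\overline F^*\le f(x_s)$ for some $x_s\in Z$. Indeed, SEARCH is called before the first box is returned, and steps (10.3a) and (10.7) of [9] apply.

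To cover other branching rules, let $N_\varphi(\varepsilon)$ be the least number of boxes $Y\subseteq X$, of any shapes, that cover $X$ and satisfy $\underline F(Y)\ge f^*-\varepsilon$.

Asymptotic statements refer to $\nu\to\infty$ or $\varepsilon\to0$. The positive constants $c,C$ may depend on $\varphi$, $X$ and $n_{\rm d}$. Distances are taken in the maximum norm.

ASSUMPTION $(*)$. Every $a\in X^*$ is an interior point of $X$, and the Hessian $H(a)$ of $f$ is positive definite.

Under $(*)$ the set $X^*$ is finite, and $f(x)-f^*\ge c\,d(x)^2$ on $X$, where $d(x)$ is the distance to $X^*$.

The first theorem concerns a single formula. It refines the usual cluster estimates [6, 13, 15]. Put $\ell(x):=\sum_j\lambda_j(\varphi,x)\,w(X_j)$.

THEOREM 1. *Let $\varphi$ be a formula for $f$.*

1. *If $a\in X^*$ is interior and $J(\varphi,a)\neq\emptyset$, then $|S_\nu|\ge c\,h^{-n/2}$ and $N_\varphi(\varepsilon)\ge c\,\varepsilon^{-|J(\varphi,a)|/2}$.*
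2. *Under $(*)$, with $v_n$ the volume of the Euclidean unit ball,*
$$\lim_{\nu\to\infty}h^{n/2}|S_\nu|=\frac{v_n}{\operatorname{vol}X}\sum_{a\in X^*}\frac{\ell(a)^{n/2}}{\sqrt{\det H(a)}}.\tag{5}$$
*If moreover $\kappa(\varphi)=0$, then $|S_\nu|$ is bounded.*
3. *Under $(*)$, $N_\varphi(\varepsilon)$ is $O(\varepsilon^{-\kappa(\varphi)/2})$ if $\kappa(\varphi)\ge1$, and $O(\log(1/\varepsilon))$ if $\kappa(\varphi)=0$.*

*Proof.* We start from a first-order expansion of a classical kind (cf. [3]). For all sufficiently small boxes $Y\subseteq X$, with midpoint $m$ and radius vector $r$, the endpoints of $F(Y)$ are

$$f(m)\pm\sum_j\lambda_j(\varphi,m)\,r_j+O(\|r\|^2),\tag{6}$$

uniformly in $Y$. This follows by induction on $\varphi$. The values of a subformula form a compact subset of the open domain of the next operation. That operation may therefore be replaced by its linearization at the midpoint values, with uniform error $O(\|r\|^2)$. The range of the linearization gives (2).

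1\. For a grid box, (6) reads $\underline F(Y)=f(m)-h\ell(m)/2+O(h^2)$. We have $\ell(a)>0$ and $f(m)\le f^*+C\|m-a\|^2$. Hence, for small $c$ and $h$, all grid boxes with $\|m-a\|\le c\sqrt h$ satisfy $\underline F(Y)\le f^*$. Their ancestors satisfy the same inequality, so by (a) these boxes lie in $S_\nu$. Their number is of order $h^{-n/2}$.

Next let $Q$ be the cube with centre $a$ and radius $\sqrt\varepsilon$. If $Y$ belongs to an admissible cover and meets $Q$, then $\underline F(Y\cap Q)\ge f^*-\varepsilon$. Applying (6) to $Y\cap Q$ gives $\sum_j\lambda_j(\varphi,m)r_j\le C\varepsilon$. Thus $r_j\le C\varepsilon$ for $j\in J(\varphi,a)$, and

$$\operatorname{vol}(Y\cap Q)\le C\varepsilon^{|J(\varphi,a)|/2}\operatorname{vol}Q.$$

These boxes cover $Q$, which proves the second bound.

2\. In iteration $\nu-1$, SUBDIVISION is applied to a box of width $O(h)$ containing a point of $X^*$. It returns a nonempty list, so (b) gives $\overline F^*\le f^*+Ch^2$. By (a), among the grid boxes,

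$$\{Y\mid\underline F(Y)\le f^*\}\subseteq S_\nu\subseteq\{Y\mid\underline F(Y)\le f^*+Ch^2\}.\tag{7}$$

Every box of $S_\nu$ therefore satisfies $c\,d(m)^2\le h\ell(m)/2+Ch^2$.

If $\kappa(\varphi)=0$, then $\ell(m)\le C\,d(m)$. This forces $d(m)=O(h)$, which leaves a bounded number of boxes.

In general $d(m)=O(\sqrt h)$. For $m=a+\sqrt h\,y$ with $a\in X^*$ and $y$ bounded,

$$\big(\underline F(Y)-f^*\big)/h=\tfrac12\big(y^TH(a)y-\ell(a)\big)+O(\sqrt h).$$

The points $y$ form a grid with cell volume $h^{n/2}\operatorname{vol}X$. Counting them in the ellipsoid $y^TH(a)y\le\ell(a)$ gives (5).

3\. Fix a small $\rho_0\le1$. By (6), the set $\{d\ge\rho_0\}$ is covered by a fixed number of boxes with $\underline F\ge f^*$.

For $a\in X^*$ and $\rho=\rho_02^{-s}$, let $Q_\rho$ be the cube of radius $\rho$ about $a$. Cut it into $O(\rho^{-\kappa(\varphi)})$ boxes with $r_j\le\theta\rho^2$ for $j\in J(\varphi,a)$ and $r_j\le\theta\rho$ otherwise, where $\theta\le1/4$ is a constant. For $j\notin J(\varphi,a)$ we have $\lambda_j=O(\rho)$ on $Q_\rho$. So each of these boxes has $\underline F\ge f(m)-C\theta\rho^2$, with $C$ independent of $\theta$.

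For small $\theta$, all these boxes have $\underline F\ge f^*-\rho^2$. Those meeting $Q_\rho\setminus Q_{\rho/2}$ have $d(m)\ge\rho/4$ and hence $\underline F\ge f^*$. Use the latter boxes while $\rho>\sqrt\varepsilon$, and all boxes at the first $\rho\le\sqrt\varepsilon$. Summing over $s$ gives the claim. ∎

To compare different formulas we need the following case of Ax's theorem [2, Theorem 3].

*Let $y_1,\dots,y_s$ be holomorphic germs at $a\in\mathbb C^n$ that vanish at $a$ and are linearly independent over $\mathbb Q$. Then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_s,e^{y_1},\dots,e^{y_s})\ge s+\operatorname{rank}(\partial y_l/\partial x_j),$$

*where the rank is taken over the field of meromorphic germs.*

We use the consequence

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x_1,\dots,x_n,y_1,\dots,y_s,e^{y_1},\dots,e^{y_s})\ge n+s.\tag{8}$$

To obtain it, append $n$ germs $c_j(x_j-a_j)$, choosing the constants so that linear independence is preserved. This excludes only countably many values at each step. Ax's bound becomes $s+2n$, and omitting the $n$ new exponentials lowers it by at most $n$.

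THEOREM 2. *If $\varphi$ and $\psi$ are formulas for the same function, then $D\varphi=D\psi$ for every $a\in X$, every twist and all $\xi_1,\dots,\xi_n$.*

*Proof.* We construct a map $\partial$ on germs that agrees with $D$ on all subformulas of $\varphi$ and $\psi$. On $V_{\mathbb C}=V\oplus iV$ define the additive bijection $\Lambda(v+iv'):=Av+iBv'$.

*Step 1.* Let $z=(z_1,\dots,z_M)$ be holomorphic germs that vanish at $a$ and are algebraically independent over $\mathbb C$. Let $R(z)$ be the ring of germs $U(z)$, where $U$ is a convergent power series in $M$ variables that is algebraic over the rational functions. This ring contains the reciprocal and the holomorphic roots of any member that is nonzero at $a$. All its members are algebraic over $\mathbb C(z)$.

The germ $U(z)$ determines $U$. Indeed, a nonzero $U$ satisfies $P_dU^d+\dots+P_0=0$ with polynomials $P_l$ and $P_0\ne0$, so $U(z)=0$ would give $P_0(z)=0$. Hence, for arbitrary $\zeta_1,\dots,\zeta_M\in V_{\mathbb C}$,

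$$\partial\big(U(z)\big):=\sum_l\frac{\partial U}{\partial z_l}(0)\,\zeta_l$$

is a well defined $\mathbb C$-linear map. It satisfies $\partial(uv)=v(a)\partial u+u(a)\partial v$. Appending a further independent germ to $z$, with any vector $\zeta_{M+1}$, extends $R(z)$ and $\partial$.

*Step 2.* Call a germ $y$ with $y(a)=0$ *settled* if $y,e^y\in R(z)$ and $\partial e^y=\Lambda\partial y$. The settled germs form a $\mathbb Q$-vector space, by the product rule and the closure of $R(z)$ under reciprocals and roots.

We maintain the following state: $M=n+s$; $z_j=x_j-a_j$ and $\zeta_j=\xi_j$ for $j\le n$; and $s$ settled germs $y_1,\dots,y_s$ are given that are linearly independent over $\mathbb Q$. Initially $s=0$.

Suppose that $y(a)=0$ and that one of $y,e^y$ lies in $R(z)$. We claim that the state can be extended so that $y$ is settled.

If $y$ is a rational combination of the $y_l$, it is settled already. Otherwise apply (8) to $y_1,\dots,y_s,y$. The resulting field has transcendence degree at least $M+1$. All its generators lie in $R(z)$, except possibly the other one of $y,e^y$. That germ is therefore transcendental over $\mathbb C(z)$.

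* If it is $e^y$, append $z_{M+1}:=e^y-1$ with $\zeta_{M+1}:=\Lambda\partial y$.
* If it is $y$, append $z_{M+1}:=y$ with $\zeta_{M+1}:=\Lambda^{-1}\partial e^y$.

In both cases put $y_{s+1}:=y$. This proves the claim.

*Step 3.* We pass through the subformulas of $\varphi$ and $\psi$ from the inside outwards. We arrange that each has its germ in $R(z)$ and that $\partial$ agrees with $D$ on it. For constants and variables this holds from the start. For arithmetic operations and roots it follows from linearity and the product rule. Now assume $\partial u=Du\in V$.

* For $\exp u$, settle $y=u-u_0$. Then $\partial e^u=e^{u_0}A(Du)$.
* For $\log u$, settle $y=\log(u/u_0)$. Then $\partial y=A^{-1}(Du/u_0)$.
* For $\sin u$ and $\cos u$, settle $y=i(u-u_0)$. Then $\partial e^{\pm y}=\pm iB(Du)$, and Euler's formulas give the rules in (3).
* For $\arctan u$, settle $y=2i(\arctan u-\arctan u_0)$. Here $e^y$ is a constant multiple of $(1+iu)/(1-iu)$, so it lies in $R(z)$ and $\partial e^y=2i\,Du/(1+u_0^2)$. Hence $\partial y=2i\,B^{-1}(Du/(1+u_0^2))$.

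At the end $D\varphi=\partial\varphi=\partial\psi=D\psi$, because $\varphi$ and $\psi$ have the same germ. ∎

We may therefore write $\Delta_jf(a)$. It depends linearly on $f$. Define

$$K(f,a):=\{j\mid\Delta_jf(a)\ne0\},\qquad k(f):=\max_{a\in X^*}|K(f,a)|.$$

The next theorem shows that the invariants obstruct the vanishing of the width coefficients, and that nothing else does.

THEOREM 3. *Let $f\in\mathcal E$.*

1. *Every formula $\varphi$ for $f$ satisfies $J(\varphi,a)\supseteq K(f,a)$ for all $a\in X$.*
2. *For every finite set $P\subset X$ there is a formula $\varphi$ for $f$ with $J(\varphi,a)=K(f,a)$ for all $a\in P$.*

*Proof.* 1. We show by induction that $\lambda_j(u,a)=0$ implies $\Delta_ju(a)=0$. This is clear for constants and variables. All terms in (2) are nonnegative. So if $\lambda_j$ vanishes for the result of an operation, then for each operand either its own $\lambda_j$ or the corresponding partial derivative of the operation vanishes. In both cases the operand contributes zero in (3). Theorem 2 completes the argument.

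2\. First let $P=\{a\}$. Call $u\in\mathcal E$ *flat* if it has a formula with $\lambda_j(\cdot,a)=0$ for all $j\notin K(f,a)$. By part 1, it suffices to show that $f$ is flat.

By (2), the flat functions form an algebra $\mathcal D$, closed under all our operations whenever these are admissible on $X$. It contains:

* the constants, and the variables $x_j$ with $j\in K(f,a)$;
* all products $uv$ with $u(a)=v(a)=0$;
* all functions $\cos u$ with $u(a)=0$.

Let $V$ be the quotient vector space $\mathcal E/\mathcal D$, and write $[u]$ for the class of $u$. Since $(u-u_0)(v-v_0)$ is flat,

$$[uv]=v_0[u]+u_0[v].\tag{9}$$

Every class has a representative $u$ with $u(a)=0$. For such representatives put

$$A[u]:=[e^u],\qquad B[u]:=[\sin u].$$

By (9) and the addition theorems, the right sides are additive in $u$. They vanish for flat $u$. Hence $A$ and $B$ are well defined and additive.

Both maps are surjective. Let $u(a)=0$. The function $1+u+u^2$ is positive everywhere, and

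$$A[\log(1+u+u^2)]=[u],\qquad B[\arctan u]=[u\cos(\arctan u)]=[u].$$

Both maps are injective. If $e^u$ is flat, so is $u=\log e^u$. If $B[u]=0$, choose a positive integer $q$ with $|u/q|<\pi/2$ on $X$. Then $B[u/q]=0$, so $\sin(u/q)$ is flat. The function $\cos(u/q)$ is flat and positive. Hence

$$u=q\arctan\frac{\sin(u/q)}{\cos(u/q)}$$

is flat.

Thus $(V,A,B)$ is a twist. With $\xi_j:=[x_j]$, the map $u\mapsto[u]$ obeys all the rules (3). For arithmetic operations and roots this follows from (9). For exp, sin and cos, apply the addition theorems to $u_0+(u-u_0)$. For $v=\log u$ and $v=\arctan u$, apply the rules just obtained to $u=e^v$ and $u=\sin v/\cos v$. This gives $[u]=u_0A[v]$ and $[u]=(1+u_0^2)B[v]$, respectively.

Now (4) yields $[f]=\sum_j\pi_j(\Delta_jf(a))$. For $j\notin K(f,a)$ the invariant is zero. For $j\in K(f,a)$ we have $\xi_j=0$ and hence $\pi_j=0$. So $[f]=0$, and $f$ is flat.

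For general $P$ we add one point at a time. Let $\varphi$ be suitable on $P'$ and $\psi$ at $a\notin P'$. Choose a polynomial $p$ with $p=1$ on $P'$ and $p(a)=0$, and put $\chi:=(1-p^2)^2$. By (2), all width coefficients of $\chi$ vanish on $P'\cup\{a\}$. The formula $(1-\chi)\varphi+\chi\psi$ represents $f$. It has the width coefficients of $\varphi$ on $P'$ and those of $\psi$ at $a$. ∎

THEOREM 4. *Let $f\in\mathcal E$ satisfy $(*)$, and put $k:=k(f)$.*

1. *If $k=0$, then some formula for $f$ has $|S_\nu|=O(1)$ and $N_\varphi(\varepsilon)=O(\log(1/\varepsilon))$.*
2. *If $k\ge1$, then every formula for $f$ has*
$$|S_\nu|=\Theta\big(2^{\,n\,n_{\rm d}\nu/2}\big),\qquad N_\varphi(\varepsilon)=\Omega(\varepsilon^{-k/2}),$$
*and some formula has $N_\varphi(\varepsilon)=\Theta(\varepsilon^{-k/2})$.*

*Proof.* Since $X^*$ is finite, Theorem 3 gives $k=\min_\varphi\kappa(\varphi)$. Apply Theorem 1. ∎

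REMARKS.

1. The lower bounds remain valid if the enclosures from finitely many formulas are intersected. The estimates in part 1 of Theorem 1 then hold for all these formulas with common constants.

2. They also remain valid if we admit further standard functions that are given by formulas and have no critical points. Examples are $e^t-1$, $\log(1+t)$, $\tan$, $\tanh$, $\arcsin$ on $(-1,1)$, and nonzero real powers of positive arguments. Define $D$ by substituting their formulas. Then $\lambda_j(g(u),a)=0$ implies $\lambda_j(u,a)=0$, so the induction in part 1 of Theorem 3 still works.

3. The operation max cannot be admitted. Suppose that $(*)$ holds with $X^*=\{a\}$. For small $c$, the expression $\max\{\varphi,\ f^*+c\sum_j(x_j-a_j)^2\}$ represents $f$, and by the argument for (7) its list is bounded.

Two further analytic standard functions also remove the obstruction.

THEOREM 5. *Admit the entire functions $E(t)=(e^t-1)/t$ and $\operatorname{sinc}t=(\sin t)/t$ as standard functions with exact ranges. Then every $f\in\mathcal E$ satisfying $(*)$ has a formula for which $|S_\nu|$ is bounded.*

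*Proof.* Let $a\in X^*$. Repeat the proof of part 2 of Theorem 3, calling $u\in\mathcal E$ flat if it has an enlarged formula whose width coefficients all vanish at $a$. For $u(a)=0$, the functions

$$e^u-1-u=u\,(E(u)-1),\qquad \sin u-u=u\,(\operatorname{sinc}u-1)$$

are now flat. Hence $A=B=\mathrm{id}$, and $[f]=\sum_j\partial_jf(a)[x_j]=0$. Join the formulas for the points of $X^*$ as before. Theorem 1 still applies, since its proof uses only the smoothness of the operations. ∎

Slope functions of this kind are among the recommended operations of the interval standard [8].

## 4. Examples

EXAMPLE 1: Every exponent occurs. On $[-1,1]^n$ let

$$f(x)=\sum_{j\le k}(e^{x_j}-x_j)+\sum_{j>k}x_j^2.$$

Then $X^*=\{0\}$. We have $\Delta_jf(0)=A_0\eta-\eta\ne0$ for $j\le k$, and $\Delta_jf(0)=0$ otherwise. So $k(f)=k$. In particular, no formula for $e^x-x$ keeps the list bounded, although its minimum point and minimum value are integers.

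EXAMPLE 2: Hartman functions [9, Example 9]. Here $X=[0,1]^n$ with $n=3$ or $6$, and

$$f=-\sum_{s=1}^4c_se^{-q_s},\qquad q_s(x)=\sum_j\alpha_{sj}(x_j-p_{sj})^2.$$

The data are rational, with $c_s,\alpha_{sj}>0$ and $0<p_{sj}<1$. The derivative $\partial_jf$ is negative for $x_j=0$ and positive for $x_j=1$. Hence every $a\in X^*$ is an interior critical point.

Put $\mu_s:=c_se^{-q_s(a)}$ and $\gamma_j:=2\sum_s\mu_s\alpha_{sj}>0$. Criticality gives $2\sum_s\mu_s\alpha_{sj}p_{sj}=\gamma_ja_j$. Since $A_0$ is $\mathbb Q$-linear,

$$\Delta_jf(a)=\sum_s\mu_sA_0\big(2\alpha_{sj}(a_j-p_{sj})\eta\big)=\gamma_j\big(A_0(a_j\eta)-a_jA_0\eta\big).\tag{10}$$

This vanishes if $a_j$ is rational. If $a_j$ is irrational, there is an additive bijection $A$ of $\mathbb R$ with $A(1)=1$ and $A(a_j)=2a_j$. With $\xi_j=1$, the map $\pi_j$ sends (10) to $\gamma_ja_j\ne0$. Thus *$K(f,a)$ consists of the indices of the irrational coordinates of $a$.*

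Suppose that all coordinates were rational. Then the equations

$$\sum_sc_s\alpha_{sj}(a_j-p_{sj})\,e^{-q_s(a)}=0\qquad(j=1,\dots,n)\tag{11}$$

have rational coefficients and exponents. Since $e$ is transcendental, the coefficients belonging to each value of the exponent sum to zero. Adding these sums gives

$$a_j=\sum_sc_s\alpha_{sj}p_{sj}\Big/\sum_sc_s\alpha_{sj}.$$

The data in [9] give the following rounded values for this one candidate.

| $n$ | candidate $a$ | $q_1,q_2,q_3,q_4$ |
|---|---|---|
| 3 | (0.1734, 0.6072, 0.6868) | 7.80, 0.42, 1.24, 1.36 |
| 6 | (0.3465, 0.5791, 0.6645, 0.4132, 0.2866, 0.4184) | 2.46, 5.74, 1.51, 3.08 |

In both cases the four exponents are distinct. So every coefficient in (11) vanishes, and $a=p_1=p_2$, which is false. Hence $K(f,a)\ne\emptyset$.

By the first parts of Theorems 1 and 3, which do not need $(*)$, *every formula for either Hartman function satisfies*

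$$|S_\nu|\ge c\,2^{\,n\,n_{\rm d}\nu/2},\qquad N_\varphi(\varepsilon)\ge c\,\varepsilon^{-1/2}.$$

Although the width coefficients cannot all vanish, they can be made arbitrarily small. Choose small $\delta_j$ with $a_j-\delta_j\in\mathbb Q$, and put

$$g(x):=\sum_j\gamma_j\big(e^{\delta_j(x_j-a_j)}-\delta_je^{x_j-a_j}\big).$$

By (10), $g$ and $f$ have the same invariants at $a$. By Theorem 3, $f-g$ has a formula whose width coefficients vanish there. Adding $g$ gives a formula for $f$ with $\lambda_j=2\gamma_j|\delta_j|$ at $a$. So the infimum of $\ell(a)$ over all formulas is zero and is not attained. Note also that every $\mathbb R$-linear twist annihilates (10), so this obstruction is visible only through maps that are merely additive.

The experiments in [9] agree with Theorem 1. For the printed formula with $n=3$ one finds $\ell(a)\approx16.45$. At $h=2^{-8}$ this predicts a gap $h\ell(a)/2\approx0.0321$ between the bounds; the reported gap is $0.0322$. For $n_{\rm d}=2$ the predicted asymptotic growth of the list is a factor 8 per iteration; the last two reported factors are 8.1 and 9.1.

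EXAMPLE 3: The other Dixon–Szegö functions [9, Examples 6–8]. A rational function has $\Delta_jf(a)=\partial_jf(a)\eta$, which vanishes at interior minimum points. This covers the Goldstein–Price and Shekel functions. For the Branin function, the squared term and $\sin x_1$ vanish on $X^*$, so the printed formula already has $\kappa=0$. The Hartman functions are thus the only ones of the seven with a nonzero invariant at an interior minimum point.

EXAMPLE 4: Levy No. 3 and No. 5 [9, Examples 10, 11]. The first is a polynomial $f$ in terms $\cos(px_j+c)$ with integers $p$. Hence $\Delta_jf(a)=\partial_jf(a)B_0\eta$, which vanishes at every critical point.

The second is $\tilde f=f+\sum_j(x_j-b_j)^2$ with a fixed point $b$. At a critical point $a$ of $\tilde f$,

$$\Delta_j\tilde f(a)=2(a_j-b_j)(\eta-B_0\eta).$$

So an interior global minimum point $a\ne b$, such as the one reported in [9], forces a growing list for every formula.

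## 5. Conclusion

For elementary formulas with analytic operations, and for interior, nondegenerate minima, one twisted differentiation determines whether rewriting can remove the cluster. It also gives the best exponent over all formulas and subdivisions. The growth observed in [9] for the Hartman functions cannot be removed by any such rewriting.

Our lower bounds concern natural interval extensions of fixed formulas. They do not apply to centered forms or to tests that use derivatives. The formulas in the positive results use the minimum points as constants, and we give no bound on their length. For the Hartman functions we have proved $k\ge1$. We expect $k=n$, but this requires showing that every coordinate of a minimum point is irrational.

## Appendix. Symbol Index

| Symbol | Meaning |
|---|---|
| $\mathcal E$ | functions on $X$ given by formulas |
| $\lambda_j$, $\ell$ | width coefficients of a formula, and their weighted sum |
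| $J(\varphi,a)$, $\kappa(\varphi)$ | indices with $\lambda_j\neq0$, and their largest number on $X^*$ |
| $(V,A,B)$, $D$ | twist and twisted derivative |
| $(V_0,A_0,B_0)$, $\eta$ | the twist built from words, and the empty word |
| $\Delta_jf(a)$ | $j$-th invariant |
| $K(f,a)$, $k(f)$ | indices with $\Delta_j\neq0$, and their largest number on $X^*$ |
| $S_\nu$, $h$ | list and relative box width after iteration $\nu$ |
| $N_\varphi(\varepsilon)$ | least number of boxes certifying $f\ge f^*-\varepsilon$ |
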